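# Optimal Private PCA Beyond Sub-Gaussian Data: Heavy Tails and Outliers in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentially private principal component analysis (PCA) asks for a leading subspace of a covariance matrix without exposing any single sample. Known polynomial-time algorithms with sample complexity nearly linear in the dimension $d$ need light tails and uncorrupted data. The estimator of [LKO22] needs neither, but takes exponential time. We give a polynomial-time $(\varepsilon,\delta)$-private algorithm that handles both difficulties at every rank $k$. Given $n$ samples with $q\ge4$ bounded moments, a $\rho$ fraction of them adversarial, its output misses a fraction

$$O\left(\sqrt{\frac dn}+\Big(\rho+\frac{d\sqrt k\,\log(1/\delta)}{\varepsilon n}\Big)^{1-2/q}\right)$$

of the optimal variance. It needs no eigengap and no bound on the scale or condition number. We prove a lower bound that matches up to the factor $\log(1/\delta)$, and up to constants under Rényi privacy. The algorithm solves one semidefinite program with a log-determinant barrier and rounds the solution by Gaussian sampling.

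## 1 Introduction

Let $A_1,\dots,A_n\in\mathbb R^{d\times d}$ be i.i.d. positive semidefinite (PSD) matrices with mean $\Sigma$, the main example being $A_i=x_ix_i^\top$. In *private PCA*, each $A_i$ is the record of one individual. The goal is to publish, under differential privacy (DP), a $k$-dimensional subspace that captures a $1-\alpha$ fraction of the largest possible variance.

Adding noise to the empirical covariance [DTTZ14] solves this problem with about $d^{3/2}$ samples. Liu, Kong, Jain and Oh [LKJO22] reduced this to $\widetilde O(d)$ for sub-Gaussian data with an eigengap. Gu, Kumar, Tian and Yang [GKTY26] recently removed the eigengap for $k=1$ through a new analysis of Oja's algorithm, proving a conjecture of Brown up to logarithmic factors. Ene and Nguyen [EN26] did the same for Gaussian data.

These are noisy power methods, and their guarantees assume clean, light-tailed samples. Statistically, neither assumption is needed. For $k=1$, Liu, Kong and Oh [LKO22] showed that $\widetilde O(d)$ samples suffice with only a few bounded moments and with adversarial outliers, but their estimator takes exponential time. The efficient route to robustness and privacy goes through estimating the whole covariance, which takes about $d^2$ samples even for Gaussians [HKMN23]. This leaves the following question.

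> *Can private PCA be solved in polynomial time at the optimal rate, when the data may be heavy-tailed and corrupted?*

### 1.1 Our results

Our main result (Theorem 1) shows that it can, for every $k$. Suppose the data are hypercontractive with $q\ge4$ moments, and an adversary replaces a fraction $\rho=O(\alpha^{q/(q-2)})$ of them. Our algorithm returns an $\alpha$-energy PCA (Definition 1) from

$$n=O\left(\frac d{\alpha^2}+\frac{d\,\big(\sqrt{k\log(1/\delta)}+\log(1/\delta)\big)}{\varepsilon\,\alpha^{q/(q-2)}}\right)$$

samples. No logarithms are hidden. The algorithm needs no prior information on $\Sigma$, and the records may have any rank. To our knowledge, no polynomial-time private and outlier-robust PCA algorithm with $\widetilde O(d)$ samples was known, even for Gaussian data and $k=1$.

Theorem 2 shows that for $k\le d/2$, both terms and the tolerated corruption level are optimal, apart from the dependence on $\delta$. Under Rényi privacy, with the scale of $\Sigma$ known up to a constant, the upper and lower bounds agree up to constants for each fixed $q$.

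For $k=1$ and uncorrupted data, Theorem 3 gives a finer guarantee. The output has squared mass at most $\Delta$ on eigenvalues below $(1-\gamma)\lambda_1$ once

$$n=\widetilde O\left(\frac d{\gamma^2\Delta}+\frac d{\varepsilon(\gamma\sqrt\Delta)^{q/(q-2)}}\right).$$

Corollary 1 shows that this is optimal up to logarithmic factors.

The results are also new for sub-Gaussian data. There, [GKTY26] asked whether one can avoid assuming that $\lambda_1$ is public, and whether the polylogarithmic overhead can be removed. We answer the first question affirmatively. For the second, we replace their overhead $\log^2(nd/\alpha)\sqrt{\log(nd/(\alpha\delta))}$ by the dimension-free $\log(1/\alpha)\log(1/\delta)$ (Remark 1). We do not remove these last two factors, and unlike Oja's algorithm, ours stores $d\times d$ matrices.

| Work | Polynomial time | Heavy tails | Outliers | Gap-free | Rank | Samples |
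|---|:-:|:-:|:-:|:-:|:-:|:-:|
| [DTTZ14], with clipping | ✓ | ✓ | – | ✓ | any | $d^{3/2}$ |
| [HKMN23] | ✓ | – | ✓ | ✓ | any | $d^2$ |
| [LKO22] | – | ✓ | ✓ | ✓ | 1 | $d$ |
| [LKJO22] | ✓ | – | – | – | 1 | $d$ |
| [DS25] | ✓ | – | – | – | any | $d$ |
| [GKTY26], [EN26] | ✓ | – | – | ✓ | 1 | $d$ |
| **This work**, Theorem 1 | ✓ | ✓ | ✓ | ✓ | any | $d$ |

*Table 1. Private PCA from i.i.d. samples. The last column shows the dependence on $d$, up to logarithms, when all other parameters are fixed.*

### 1.2 Our techniques

**A barrier in place of iteration.** A power method starts with correlation $d^{-1/2}$ with the top eigenvector. The bias from clipping heavy tails, or from outliers, is much larger than this. We therefore do not iterate from a random start. For $k=1$, the idea is to maximize

$$\eta\sum_{i\in[n]}\min\{\langle A_i,W\rangle/T,\,1\}+\log\det W$$

over PSD matrices of trace one, and to output one sample from $\mathcal N(0,W)$. Truncation at $T$ controls both heavy tails and outliers. The barrier ensures that any one record, however large, moves $W$ by $O(\eta)$ in Frobenius norm *relative to $W$ itself*. This is the norm that governs the privacy of a Gaussian sample. Although $W$ has $d^2$ entries, the barrier costs only $d$ in objective value, which gives linear sample complexity.

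**Rounding to rank $k$.** For $k>1$ we optimize over $0\preceq W\preceq I$ with trace $k$. A good rounding must avoid directions where $W$ is near $0$, and must accurately contain directions where $W$ is near $1$. Samples from $\mathcal N(0,W)$ achieve only the first goal.

The key observation is that the second barrier, $\log\det(I-W)$, costs only $k$ in objective value, so it can be given weight $d/k$. The resulting stability lets us publish $\Theta(d)$ samples from $\mathcal N(0,I-W)$, enough to approximate $I-W$ spectrally. One multiplication by $W$, with suitably shaped noise, then yields a subspace that meets both goals.

**Lower bound.** We hide a linear regression problem in a rare, large-norm mixture component. A single application of Stein's identity bounds what both private and non-private estimators can learn about it.

### 1.3 Related work

**Private PCA.** Beyond the works above, [HP14] analyzes the private power method on worst-case data, and [DS25, DS26] study rank $k$ for stochastic updates. The quantity $d\sqrt k/(\varepsilon n)$ appears in the minimax rate of [CXZ24] for spiked Gaussian models. Heavy tails and contamination are treated in [KJ25] for elliptical distributions.

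**Robust PCA.** Without privacy, efficient algorithms appear in [JLT20, DKPP23, JKL+24]. Our truncated objective is a Lagrangian relative of the packing program in [JLT20].

**Borrowed tools.** Stabilizing a robust convex relaxation with a regularizer, in order to make it private, is an idea of [KMV22]. Sampling from a Gaussian whose covariance is stable is used in [AKT+23, BHS23]. Local-norm stability of barrier minimizers is classical [NN94, AHR08]. Our concentration proof follows the PAC-Bayesian method of [CG17]. The lower bound combines fingerprinting [BUV14, CWZ23] with the rare-component construction used for heavy-tailed means [BD14, Nar23].

## 2 Preliminaries

We fix notation in Section 2.1, state the problem in Section 2.2, and collect privacy facts in Section 2.3.

### 2.1 Notation

We write $\langle M,N\rangle=\operatorname{Tr}(M^\top N)$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms. From here on, $c$, $C$ and the constants in $O(\cdot)$ are universal. An event is *likely* if it has probability at least $0.999$. Running times assume exact Gaussian and Laplace sampling and exact eigendecompositions.

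For positive definite $M,M'$, let $\mathrm{rel}_F(M,M')$ and $\mathrm{rel}_{\rm op}(M,M')$ be the Frobenius and operator norms of $M^{-1/2}(M'-M)M^{-1/2}$.

**Fact 1.** *In either norm, the following hold.*

1. $\mathrm{rel}(M^{-1},M'^{-1})=\mathrm{rel}(M',M)$.
2. $\mathrm{rel}(M+N,M'+N')\le\mathrm{rel}(M,M')+\mathrm{rel}(N,N')$.
3. $\mathrm{rel}(V^\top MV,V^\top M'V)\le\mathrm{rel}(M,M')$ *if $V$ has full column rank.*

*Proof.* Both matrices in (1) have the eigenvalues of $M'^{-1}M-I$. For (2), use $\|(M+N)^{-1/2}M^{1/2}\|\le1$ and the same bound for $N$. For (3), note that $M^{1/2}V(V^\top MV)^{-1/2}$ has orthonormal columns. ∎

If $\widehat M$ is the empirical second moment of $N$ samples from $\mathcal N(0,M)$, and $D\succeq0$ is fixed, then

$$\mathbb E\|\widehat M-M\|\le C\left(\sqrt{\frac{\|M\|\operatorname{Tr}M}N}+\frac{\operatorname{Tr}M}N\right),\qquad \operatorname{Var}\langle D,\widehat M\rangle\le\frac{2\langle D,M\rangle^2}N.\tag{1}$$

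The first bound is from [KL17], and the second is the variance formula for a Gaussian quadratic form.

### 2.2 Main problem

Fix $1\le k<d$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma\ne0$, and let $\Lambda=\lambda_1+\dots+\lambda_k$. We use the two gap-free objectives of [JKL+24].

**Definition 1 (ePCA and cPCA).** A rank-$k$ orthogonal projector $P$ is an *$\alpha$-ePCA* of $\Sigma$ if $\langle\Sigma,P\rangle\ge(1-\alpha)\Lambda$. A unit vector is a *$(\gamma,\Delta)$-cPCA* if its projection onto the eigenvectors with eigenvalues below $(1-\gamma)\lambda_1$ has squared norm at most $\Delta$.

**Model 1.** Fix $r\ge2$, and let $\Gamma=\frac12(\Sigma+\frac\Lambda kI)$. Clean records are i.i.d. copies of a PSD matrix $A$ with $\mathbb EA=\Sigma$ and

$$\|u^\top Au\|_{L^s}\le K_s\,u^\top\Gamma u\qquad\text{for all }u\in\mathbb R^d\text{ and }s\in\{2,r\}.$$

An adversary inspects $n$ clean records and replaces at most $\rho n$ of them by arbitrary PSD matrices, producing $A_1,\dots,A_n$. The algorithm knows $r$, $K_r$ and $\rho$.

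For example, if $A=xx^\top$ and $\|\langle x,u\rangle\|_{L^q}\le\kappa\|\langle x,u\rangle\|_{L^2}$ for all $u$, then Model 1 holds with $r=q/2$ and $K_2=K_r=2\kappa^2$. In general, the triangle inequality gives $\|\langle A,W\rangle\|_{L^s}\le K_s\langle\Gamma,W\rangle$ for all $W\succeq0$.

Let $\mathcal F=\{W:0\preceq W\preceq I,\ \operatorname{Tr}W=k\}$. Every $W\in\mathcal F$ has $\langle\Gamma,W\rangle\le\Lambda$. Split $\Sigma-\lambda_kI=D_+-D_-$ into its positive and negative parts. Since $\operatorname{Tr}D_+=\Lambda-k\lambda_k$, the loss of $W\in\mathcal F$ is a sum of two nonnegative terms:

$$\mathcal L(W):=\Lambda-\langle\Sigma,W\rangle=\langle D_-,W\rangle+\langle D_+,I-W\rangle.\tag{2}$$

### 2.3 Privacy

Two lists of $n$ PSD matrices are *neighbors* if they differ in one entry. Privacy must hold for all such lists, whether or not they come from Model 1.

**Definition 2.** Let $\mu,\mu'$ be the output laws of an algorithm on any two neighbors. The algorithm is *$(\varepsilon,\delta)$-DP* if $\mu(\mathcal E)\le e^\varepsilon\mu'(\mathcal E)+\delta$ for all events $\mathcal E$. For $\sigma\in(0,1]$, it is *$\sigma$-Rényi private* if the Rényi divergences satisfy $D_a(\mu\|\mu')\le a\sigma^2$ for all $1<a\le2\sqrt k/\sigma$.

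Bounds on $D_a$ add under adaptive composition, and $D_a\le b$ implies $(b+\frac{\log(1/\delta)}{a-1},\delta)$-DP [Mir17, Propositions 1 and 3]. Given $\varepsilon\in(0,1]$ and $\delta\in(0,\frac12]$, set

$$L=\log\frac2\delta,\qquad\sigma=\frac{\varepsilon\sqrt k}{5(\sqrt{kL}+L)}.\tag{3}$$

Taking $a=1+4L/\varepsilon$ shows that $\sigma$-Rényi privacy then implies $(\varepsilon/2,\delta/2)$-DP.

**Lemma 1.** *If $a>1$ and $\mathrm{rel}_{\rm op}(\Omega,\Omega')\le\frac1{2a}$, then*

$$D_a\big(\mathcal N(m,\Omega^{-1})\,\|\,\mathcal N(m',\Omega'^{-1})\big)\le\frac a2\,\mathrm{rel}_F(\Omega,\Omega')^2+\frac{3a}2(m-m')^\top\Omega(m-m').$$

*Proof.* After an affine change of variables, both laws are products of coordinates $\mathcal N(0,1)$ and $\mathcal N(b,(1+h)^{-1})$ with $|h|\le\frac1{2a}$. For one coordinate, a Gaussian integral gives

$$D_a=-\frac{\log(1+h)}2-\frac{\log(1-(a-1)h)}{2(a-1)}+\frac{a(1+h)b^2}{2(1-(a-1)h)}\le\frac{ah^2}2+\frac{3ab^2}2,$$

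using $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$. Now sum over coordinates. ∎

## 3 The Barrier Mechanism

In this section we define our mechanism and analyze it on an arbitrary dataset. For a threshold $T>0$ and a weight $\eta\in(0,\frac1{100}]$, let

$$G_T(W)=\frac1n\sum_{i\in[n]}\min\{\langle A_i,W\rangle,T\},\qquad b(W)=\log\det W+\frac dk\log\det(I-W),$$

and let $\Phi=\frac{\eta n}TG_T+b$. This function has a unique maximizer $W_\star$ on $\mathcal F$, and $0\prec W_\star\prec I$. With one auxiliary variable per record, maximizing $\Phi$ is a determinant maximization problem with linear constraints. It can therefore be solved to additive error $\eta^2$ in polynomial time [NN94].

Below, $B$ is a large universal integer, and to *abort* is to return a fixed rank-$k$ projector.

> **Algorithm 1:** $\mathsf{BarrierPCA}(\{A_i\}_{i\in[n]},k,T,\eta)$
>
> 1. Deterministically compute $W\in\mathcal F$ with $\Phi(W)\ge\Phi(W_\star)-\eta^2$. Let $R=I-W$.
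> 2. Release the empirical second moments $\widehat W$ of $Bk$ samples from $\mathcal N(0,W)$, and $\widehat R$ of $Bd$ samples from $\mathcal N(0,R)$.
> 3. Let $V\in\mathbb R^{d\times\ell}$ consist of orthonormal eigenvectors of $\widehat R$ for all eigenvalues at most $\frac1{100}$. Abort if $\ell>2k$. Let $R_V=V^\top RV$.
> 4. Release $Y=WV+E$, where the Gaussian matrix $E$ has density proportional to $e^{-Q(E)/2}$, and
> $$Q(E)=Bk\,\|W^{-1/2}E\|_F^2+Bd\,\|ER_V^{-1/2}\|_F^2.$$
> 5. Let $\Pi$ project onto the column span of $Y$ (so $\Pi=0$ if $\ell=0$), and let $\Pi_\perp=I-\Pi$. Set
> $$\widetilde W=\Pi+(k-\ell)\frac{\Pi_\perp\widehat W\Pi_\perp}{\langle\Pi_\perp,\widehat W\rangle}\ \text{ if }\ell\le k,\qquad\widetilde W=\Pi-(\ell-k)\frac{\Pi\widehat R\Pi}{\langle\Pi,\widehat R\rangle}\ \text{ if }\ell>k.$$
> 6. Abort if $\widetilde W\notin\mathcal F$. Otherwise, return a random rank-$k$ projector $P$ with mean $\widetilde W$.

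The last step is systematic sampling. Partition $[0,k)$ into intervals whose lengths are the eigenvalues of $\widetilde W$. Draw $u$ uniformly from $[0,1)$, and keep the eigenvectors whose intervals meet $u+\mathbb Z$.

### 3.1 Stability

The barrier $b$ induces the local norm

$$\|H\|_W^2=\|W^{-1/2}HW^{-1/2}\|_F^2+\frac dk\,\|(I-W)^{-1/2}H(I-W)^{-1/2}\|_F^2.$$

**Lemma 2.** *Let $g$ be concave and continuous on $\mathcal F$, and let $W_0$ maximize $g+b$. For every $W\in\mathcal F$, with $t=\|W-W_0\|_{W_0}$,*

$$g(W)\le g(W_0)+2d,\qquad(g+b)(W)\le(g+b)(W_0)-\frac{t^2}{2(1+t)}.$$

*Proof.* Let $H=W-W_0$ and $R_0=I-W_0$. Concavity of $g$ and optimality of $W_0$ in the direction $H$ give

$$g(W)-g(W_0)\le-\langle\nabla b(W_0),H\rangle=-\langle W_0^{-1},H\rangle+\frac dk\langle R_0^{-1},H\rangle.\tag{4}$$

The first term on the right is at most $d$, because $-H\preceq W_0$. For the second, $\operatorname{Tr}H=0$, $H\preceq R_0$ and $R_0^{-1}\succeq I$ give

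$$\langle R_0^{-1},H\rangle=\langle R_0^{-1}-I,H\rangle\le\langle R_0^{-1}-I,R_0\rangle=k.$$

This proves the first claim.

Next, let $h_j$ and $h_j'$ be the eigenvalues of $W_0^{-1/2}HW_0^{-1/2}$ and $-R_0^{-1/2}HR_0^{-1/2}$. All have absolute value at most $t$. Since $h-\log(1+h)\ge\frac{h^2}{2(1+|h|)}$,

$$b(W)-b(W_0)-\langle\nabla b(W_0),H\rangle=\sum_j\big(\log(1+h_j)-h_j\big)+\frac dk\sum_j\big(\log(1+h'_j)-h'_j\big)\le-\frac{t^2}{2(1+t)}.$$

Adding (4) proves the second claim. ∎

**Lemma 3.** *If Line 1 computes $W$ and $W'$ on neighboring datasets, then $\|W'-W\|_W\le7\eta$.*

*Proof.* Let $\Phi_0$ be the objective with the differing record deleted, and let $W_0$ be its maximizer. Then $\Phi=\Phi_0+\eta f$, where $f(W)=\min\{\langle A,W\rangle/T,1\}$ for some $A\succeq0$.

Let $t=\|W-W_0\|_{W_0}$. Since $W\preceq(1+t)W_0$, we have $f(W)\le(1+t)f(W_0)\le f(W_0)+t$. Lemma 2 and $\Phi(W)\ge\Phi(W_0)-\eta^2$ now give

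$$\frac{t^2}{2(1+t)}\le\Phi_0(W_0)-\Phi_0(W)\le\eta t+\eta^2.$$

For $\eta\le\frac1{100}$, this forces $t\le3\eta$. The same bound holds for $W'$. Finally, $W\succeq(1-3\eta)W_0$ and $I-W\succeq(1-3\eta)(I-W_0)$, so $\|W'-W\|_W\le\frac{6\eta}{1-3\eta}\le7\eta$. ∎

### 3.2 Privacy

**Lemma 4.** *There is a universal $c_0>0$ such that Algorithm 1 with $\eta=c_0\sigma/\sqrt k$ is $\sigma$-Rényi private for every fixed $T$.*

*Proof.* Fix two neighbors, and write $H=W'-W$ and $s=7\eta$. By Lemma 3,

$$\mathrm{rel}_F(W,W')\le s,\qquad\mathrm{rel}_F(R,R')\le s\sqrt{k/d}.$$

These bounds also hold with the datasets exchanged, and hence for the inverses, by Fact 1.

The samples in Line 2 form one centered Gaussian vector. Its precision matrix changes by $\mathrm{rel}_{\rm op}\le s$ and $\mathrm{rel}_F^2\le Bks^2+Bd\cdot\frac kds^2=2Bks^2$.

Now condition on Line 2, which fixes $V$. The precision matrix of $Y$ is

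$$Bk\,(I_\ell\otimes W^{-1})+Bd\,(R_V^{-1}\otimes I_d).$$

By Fact 1, it changes by $\mathrm{rel}_{\rm op}\le2s$ and $\mathrm{rel}_F\le\sqrt\ell\,s+\sqrt d\cdot s\sqrt{k/d}\le3s\sqrt k$. The mean of $Y$ changes by $HV$. Since $R^{1/2}VR_V^{-1/2}$ has orthonormal columns and $W,R\preceq I$,

$$Q(HV)\le Bk\|W^{-1/2}H\|_F^2+Bd\|HR^{-1/2}\|_F^2\le Bk\|H\|_W^2\le Bks^2.$$

Lemma 1 and composition give $D_a=O(aBk\eta^2)$ for all $1<a\le\frac1{28\eta}$. For small $c_0$, this is $\sigma$-Rényi privacy. The output is a postprocessing of $(\widehat W,\widehat R,Y)$. ∎

### 3.3 Rounding

**Lemma 5.** *Fix the dataset, $T$ and $\Sigma$. With probability at least $0.99$, the output of Algorithm 1 satisfies $\mathcal L(P)=O(\mathcal L(W_\star))$.*

*Proof.* Lemma 2 gives $\|W-W_\star\|_{W_\star}\le1$. Hence $W\preceq2W_\star$ and $I-W\preceq2(I-W_\star)$, and (2) gives $\mathcal L(W)\le2\mathcal L(W_\star)$. It remains to compare $P$ with $W$.

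*The subspace.* By (1), it is likely that $\frac12R\preceq\widehat R\preceq2R$. Then $R_V\preceq I/50$, so $k\ge\operatorname{Tr}(V^\top WV)\ge0.98\ell$, and Line 3 does not abort.

By the second term of $Q$, the vectorization of $ER_V^{-1/2}$ has covariance at most $I/(Bd)$. Adding an independent Gaussian matrix and applying Jensen's inequality gives $\mathbb E\|ER_V^{-1/2}\|\le(\sqrt d+\sqrt\ell)/\sqrt{Bd}$. So it is likely that $\|ER_V^{-1/2}\|\le1$. For all $z\in\mathbb R^\ell$, we then have

$$\max\{\|RVz\|,\ \|Ez\|\}\le\|R^{1/2}Vz\|\le0.15\|z\|.\tag{5}$$

Since $Y=V-RV+E$, this gives $\|Yz\|\ge0.7\|z\|$. It also gives $\|R^{1/2}Yz\|\le\|WR^{1/2}Vz\|+\|Ez\|\le0.3\|z\|$. Therefore

$$\Pi\preceq3YY^\top,\qquad\Pi R\Pi\preceq\tfrac14\Pi.\tag{6}$$

For any $x\in\mathbb R^d$, take $z=V^\top x$. The definition of $V$ gives $\|x-Vz\|^2\le100\,x^\top\widehat Rx$ and $\|R^{1/2}Vz\|^2\le2\,x^\top\widehat Rx$. By (5), $\|x-Yz\|\le13(x^\top\widehat Rx)^{1/2}$, so

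$$\Pi_\perp\preceq400R.\tag{7}$$

*The trace correction.* We claim that

$$\widetilde W\in\mathcal F,\qquad\widetilde W\preceq C(\Pi+\widehat W),\qquad I-\widetilde W\preceq CR.\tag{8}$$

In both cases $\operatorname{Tr}\widetilde W=k$ by construction.

Suppose $\ell\le k$, and let $Z=\widetilde W-\Pi\succeq0$. The matrices $\widehat W$ and $\Pi$ are independent. By (1), it is likely that

$$\|\widehat W-W\|\le\tfrac1{800},\qquad\langle\Pi_\perp,\widehat W\rangle\ge\tfrac{799}{800}\langle\Pi_\perp,W\rangle\ge\tfrac{799}{800}(k-\ell).$$

By (7), $\Pi_\perp W\Pi_\perp\preceq\frac{399}{400}\Pi_\perp$. Hence $Z\preceq\frac{800}{799}\Pi_\perp\widehat W\Pi_\perp\preceq\Pi_\perp$. Moreover, $\Pi_\perp\widehat W\Pi_\perp\preceq2\widehat W+2\Pi\widehat W\Pi\preceq2\widehat W+4\Pi$, and $I-\widetilde W\preceq\Pi_\perp$. With (7), this gives (8).

Suppose $\ell>k$, and let $Z=\Pi-\widetilde W\succeq0$. Since $\langle\Pi,\widehat R\rangle\ge\frac12\langle\Pi,R\rangle\ge\frac12(\ell-k)$, (6) gives $Z\preceq4\Pi R\Pi\preceq\Pi$. Moreover, $I-\widetilde W=\Pi_\perp+Z$ and $\Pi R\Pi\preceq2R+2\Pi_\perp$. With (7), this again gives (8).

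*The loss.* By the first term of $Q$, we have $\mathbb E[EE^\top\mid V]\preceq\frac\ell{Bk}W\preceq W$. Thus $\mathbb E[YY^\top\mid V]\preceq2W$, and also $\mathbb E\widehat W=W$. By Markov's inequality, it is likely that $\langle D_-,YY^\top+\widehat W\rangle=O(\langle D_-,W\rangle)$. Combining (2), (6) and (8) gives $\mathcal L(\widetilde W)=O(\mathcal L(W))$.

Finally, $\mathcal L$ is affine and nonnegative on $\mathcal F$, so it is likely that $\mathcal L(P)\le1000\,\mathcal L(\widetilde W)$. We used five likely events in total. ∎

## 4 Energy PCA Guarantees

We now apply the mechanism under Model 1. Define

$$p=\rho+\frac{d\sqrt k}{\sigma n},\qquad\tau=2K_r\,p^{-1/r},\qquad\beta=K_2\sqrt{\frac dn}+K_r\,p^{1-1/r}.\tag{9}$$

Note that $p\ge d/n$ and $\tau p\le2\beta$. Our target threshold is $\tau\Lambda$. The algorithm will not use $\Lambda$, but we normalize $\Lambda=1$ in the analysis. Let $P_\star$ be a top-$k$ eigenprojector of $\Sigma$.

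We first show that truncation approximately preserves the objective.

**Lemma 6.** *Under Model 1, with probability at least $0.99$, all $T\in[\tau/2,9\tau]$ and $W\in\mathcal F$ satisfy*

$$G_T(P_\star)\ge1-C\beta,\qquad G_T(W)\le\langle\Sigma,W\rangle+C\beta.$$

*Proof.* Corruption changes $G_T$ by at most $\rho T=O(\beta)$, so we may assume that the records are clean.

Fix $T$, and fix $W\succeq0$ with $\langle\Gamma,W\rangle\le1$. For $s\in\{2,r\}$, we have $\mathbb E(\langle A,W\rangle-T)_+\le K_s^sT^{1-s}$. By Chebyshev's inequality, it is likely that

$$G_T(W)\ge\langle\Sigma,W\rangle-K_s^sT^{1-s}-CK_2/\sqrt n.\tag{10}$$

Taking $W=P_\star$, $s=r$ and $T=\tau/2$ proves the first claim, because $G_T$ is nondecreasing in $T$.

For the same reason, it suffices to prove the second claim at the single value $T=\max\{9\tau,K_2\sqrt{n/d}\}$. Let $W_0=\Gamma^{-1}/d$, and let $\pi_W$ be the law of a pair $\theta=(\theta_1,\theta_2)$ of independent samples from $\mathcal N(0,W+W_0)$. For $W\in\mathcal F$,

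$$\mathrm{KL}(\pi_W\|\pi_0)\le\langle W_0^{-1},W\rangle\le d.$$

Let $S_\theta=\frac12(\theta_1\theta_1^\top+\theta_2\theta_2^\top)$. Define $\psi(y)=y$ for $y\le T$, and $\psi(y)=3T$ for $y>T$.

For fixed $A\succeq0$ and $\theta\sim\pi_W$, the variable $X=\langle A,S_\theta\rangle$ is a sum of independent exponential variables, with total mean $m=\langle A,W+W_0\rangle$. Memorylessness gives $\mathbb E[X\mid X>T]\le T+m$. Hence $\mathbb E\psi(X)\ge m$ when $m\le2T$. When $m>2T$, scaling $X$ down gives $\mathbb E\psi(X)\ge2T$, since $\psi$ is nondecreasing. Thus

$$\mathbb E_{\theta\sim\pi_W}\psi(\langle A,S_\theta\rangle)\ge\min\{m,2T\}\ge\min\{\langle A,W\rangle,T\}+\min\{\langle A,W_0\rangle,T\}.\tag{11}$$

Now fix $\theta$ and let $A$ be random. We have $\psi(y)\le y+2y^2/T$ and $\psi(y)\le3y$. Since $e^x\le1+x+x^2$ on $[0,1]$, the variable

$$J(\theta)=\frac1{3T}\sum_{i\in[n]}\Big(\psi(\langle A_i,S_\theta\rangle)-\langle\Sigma,S_\theta\rangle-\frac{5K_2^2\langle\Gamma,S_\theta\rangle^2}T\Big)$$

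satisfies $\mathbb Ee^{J(\theta)}\le1$. So it is likely that $\int e^Jd\pi_0\le1000$. On this event, the Donsker–Varadhan inequality gives, simultaneously for all $W\in\mathcal F$,

$$\int J\,d\pi_W\le\mathrm{KL}(\pi_W\|\pi_0)+\log1000\le8d.$$

Under $\pi_W$, the variable $\langle\Gamma,S_\theta\rangle$ is a sum of independent exponentials with total mean at most $2$, so its second moment is at most $8$. Using (11), we obtain

$$G_T(W)+G_T(W_0)\le\langle\Sigma,W+W_0\rangle+\frac{40K_2^2}T+\frac{24Td}n.$$

Subtract (10), applied to $W_0$ with $s=2$. All the error terms are $O(\beta)$. ∎

We next choose the threshold privately, using the thresholded Laplace noise of stability-based histograms [BNS16].

**Lemma 7.** *There is a polynomial-time $(\varepsilon/2,\delta/2)$-DP algorithm with the following property. If $\sigma$ is as in (3), $\beta\le c$, and the event of Lemma 6 holds, then it is likely to return $T\in[\tau,9\tau]$.*

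*Proof.* Let $v(T)=\max_{W\in\mathcal F}G_T(W)/T$. This is nonincreasing in $T$ and changes by at most $1/n$ between neighbors. For $j\in\mathbb Z$, define the score

$$s_j=\min\{v(2^{j-1})-1/\tau,\ \ 1/\tau-v(2^{j+1})\}.$$

By monotonicity, at most two scores are positive, and their indices are consecutive.

A positive score requires $2^{j-1}\le\tau\max_i\operatorname{Tr}A_i$. It also requires $2^{j+1}>\frac kd\min_{A_i\ne0}\operatorname{Tr}A_i$, since otherwise $W=\frac kdI$ shows that $v(2^{j+1})=v(2^{j-1})$. Only polynomially many indices therefore need to be examined. For each, compute $\tilde s_j\in[s_j-\frac1n,s_j]$ by semidefinite programming.

Add Laplace noise of scale $\frac8{\varepsilon n}$ to each positive $\tilde s_j$. Return $T=3\cdot2^j$ for the first $j$ whose noisy score exceeds $\frac2n+\frac8{\varepsilon n}\log\frac6\delta$. If there is none, return a fixed value.

For privacy, restrict this mechanism to the at most two indices that are positive on both neighbors. Each score has sensitivity $2/n$, so the restricted mechanism is $(\varepsilon/2,0)$-DP. Every other positive score is at most $2/n$, so the restriction changes each output law by at most $\delta/6$ in total variation. Since $(1+e^{\varepsilon/2})\delta/6\le\delta/2$, privacy follows.

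For utility, Lemma 6 gives $|Tv(T)-1|\le0.1$ at $T=\tau/\sqrt2$ and at $T=\sqrt2\tau$. Hence the integer nearest to $\log_2\tau$ has score at least $0.2/\tau\ge0.1p/\beta$. The acceptance threshold and noise scale are $O(\frac L{\varepsilon n})=O(p)$, so some index is likely to be accepted. Any accepted index is within $3/2$ of $\log_2\tau$. ∎

We can now prove our main result.

**Theorem 1.** *Let $\varepsilon\in(0,1]$, $\delta\in(0,\frac12]$ and $L=\log(2/\delta)$. There is a polynomial-time $(\varepsilon,\delta)$-DP algorithm that, under Model 1, returns an $\alpha$-ePCA of $\Sigma$ with probability at least $0.95$, where*

$$\alpha=O\left(K_2\sqrt{\frac dn}+K_r\Big(\rho+\frac{d(\sqrt{kL}+L)}{\varepsilon n}\Big)^{1-1/r}\right).$$

*If a number in $[\Lambda,9\Lambda]$ is public, then for every $\sigma\in(0,1]$ there is a polynomial-time $\sigma$-Rényi private algorithm with the same success probability and*

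$$\alpha=O\left(K_2\sqrt{\frac dn}+K_r\Big(\rho+\frac{d\sqrt k}{\sigma n}\Big)^{1-1/r}\right).$$

*Proof.* For the first statement, take $\sigma$ from (3) and $T$ from Lemma 7. For the second, let $T$ be $\tau$ times the public number. In both cases, run Algorithm 1 with $\eta=c_0\sigma/\sqrt k$. Privacy follows from Lemma 4, composed with Lemma 7 in the first case.

Both utility claims read $\alpha=O(\beta)$. They are trivial unless $\beta\le c$, so assume this. Condition on the event of Lemma 6 and on $T\in[\tau,9\tau]$. Lemma 2 with $g=\frac{\eta n}TG_T$ gives

$$G_T(P_\star)-G_T(W_\star)\le\frac{2dT}{\eta n}=O(\tau p)=O(\beta).$$

By Lemma 6, $\mathcal L(W_\star)=O(\beta)$. Lemma 5 then gives $\mathcal L(P)=O(\beta)$. ∎

**Remark 1 (Sub-Gaussian data).** Let $k=1$ and $A=xx^\top$, where $x$ is centered and $\nu$-sub-Gaussian, as in [GKTY26]. Model 1 holds for every $r$, with $K_r=O(r\kappa)$ and $\kappa=\nu^2/\lambda_1$. Choosing $r=\max\{2,\log(1/p)\}$ gives an $\alpha$-ePCA from

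$$n=O\left(\frac{\kappa^2d}{\alpha^2}+\frac{\kappa d\log(2\kappa/\alpha)\log(2/\delta)}{\varepsilon\alpha}\right)$$

samples, whenever $\kappa\rho\log(e/\rho)\le c\alpha$. Only a bound on the ratio $\kappa$ must be known. For Gaussian data, $K_r=O(r)$ at every rank $k$.

## 5 Lower Bound

We show that each term in Theorem 1 is necessary, already for rank-one records.

Let $k\le d/2$ and $m=d-k$. Let $U\in\mathbb R^{m\times k}$ have i.i.d. $\mathcal N(0,1/m)$ entries. For parameters $\omega\in(0,\frac12]$ and $\theta\in(0,\frac18]$, set $t=\omega^{-1/r}$. Each record is $xx^\top$, where $x$ is *heavy* with probability $\omega$ and *light* otherwise. A light sample is drawn from $\mathcal N(0,I)$. A heavy sample is

$$x=\sqrt t\,(h,\ \theta Uh+\xi),\qquad h\sim\mathcal N(0,I_k),\quad\xi\sim\mathcal N(0,I_m).$$

In this section, *private at level $\sigma$* means either $\sigma$-Rényi private, or $(\sigma,\delta)$-DP with $\sigma\le1$ and $\delta\le\sigma/\sqrt d$.

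**Lemma 8.** *Let $\widehat U$ be computed from $n$ such records, with $\|\widehat U\|\le1$. If it is private at level $\sigma$, then*

$$\mathbb E\langle\widehat U,U\rangle\le k\theta\min\left\{\sqrt{\frac{\omega n}m},\ \frac{4\sigma\omega n}{m\sqrt k}\right\}.$$

*The same holds if the light samples have any other law that does not depend on $U$.*

*Proof.* Condition on the set of heavy indices, of size $N$, and on the light samples. The gradient in $U$ of the log-likelihood is $\theta\sum_i\xi_ih_i^\top$. Gaussian integration by parts in $U$ therefore gives

$$\mathbb E\langle\widehat U,U\rangle=\frac\theta m\sum_{i\text{ heavy}}\mathbb E\,\xi_i^\top\widehat Uh_i.$$

Since $\|\widehat U\|_F^2\le k$ and $\mathbb E\|\sum_i\xi_ih_i^\top\|_F^2=Nmk$, Cauchy–Schwarz bounds this by $k\theta\sqrt{N/m}$.

For the second bound, let $\widehat U'$ be the output when heavy sample $i$ is redrawn. Let $Z=\xi_i^\top\widehat Uh_i$ and $Z'=\xi_i^\top\widehat U'h_i$. Independence gives $\mathbb EZ'=0$ and $\mathbb EZ'^2\le k$. We apply privacy conditionally on $U$ and on both sets of samples, and then average.

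Under Rényi privacy, the $\chi^2$ divergence between the outputs is at most $e^{2\sigma^2}-1\le7\sigma^2$, so $\mathbb EZ\le\sqrt{7k}\,\sigma$. Under $(\sigma,\delta)$-DP, integrating the tail probabilities of the positive and negative parts of $Z$ gives

$$\mathbb EZ\le2\sigma\,\mathbb E|Z'|+2\delta\,\mathbb E\|\xi_i\|\|h_i\|\le4\sigma\sqrt k.$$

Sum over $i$, and average over $N$. ∎

**Theorem 2.** *Let $k\le d/2$ and $r\ge2$. Suppose an algorithm is private at level $\sigma$, and returns an $\alpha$-ePCA with probability at least $0.9$ on every instance of Model 1 with $K_2=60$, $K_r=30r$ and $\Lambda\in[k,5k]$. Then*

$$\alpha\ge c\min\left\{1,\ \sqrt{\frac dn}+\Big(\rho+\frac{d\sqrt k}{\sigma n}\Big)^{1-1/r}\right\}.$$

*Proof.* Given $U$, the mean of a record is

$$\Sigma=(1-\omega+\omega t)I+\omega t\,J_U,\qquad J_U=\begin{pmatrix}0&\theta U^\top\\\theta U&\theta^2UU^\top\end{pmatrix}.$$

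Call $U$ *valid* if $\|U\|\le8$. By Gaussian concentration, this fails with probability at most $e^{-18}$. For valid $U$, we have $\|I+J_U\|\le4$, $\Lambda\in[k,5k]$ and $\Gamma\succeq I/2$. A standard Gaussian $g$ has $\|g^2\|_{L^s}\le2s$. So for unit $u$ and $s\in\{2,r\}$,

$$\|\langle x,u\rangle^2\|_{L^s}\le2s(1+4\omega^{1/s}t)\le10s,\tag{12}$$

and Model 1 holds.

Suppose that $\alpha\le\omega t\theta/200$. Let $\widehat U$ be the lower-left $m\times k$ block of the output $P$. Since $\|P-I/2\|=\frac12$, we have $\|\widehat U\|\le\frac12$, so $2\langle\widehat U,U\rangle\ge-\|U\|_*$ always.

The top $k$ eigenvalues of $J_U$ sum to at least $\theta\|U\|_*$, while $\langle J_U,P\rangle\le2\theta\langle\widehat U,U\rangle+\theta^2\|U\|_F^2$. Hence, if $U$ is valid and the algorithm succeeds,

$$2\langle\widehat U,U\rangle\ge\|U\|_*-\tfrac18\|U\|_F^2-\tfrac k{40}.$$

We have $\mathbb E\|U\|_F^2=k$ and $\mathbb E\operatorname{Tr}[(U^\top U)^2]=k(m+k+1)/m\le3k$. Hölder's inequality then gives $\mathbb E\|U\|_*\ge k/\sqrt3$. Also $\mathbb E\|U\|_*^2\le k^2$, which controls the contribution of invalid $U$. Averaging,

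$$2\,\mathbb E\langle\widehat U,U\rangle\ge\Big(\frac{0.8}{\sqrt3}-\frac18-\frac1{40}-2e^{-9}\Big)k>\frac k4.$$

On the other hand, each of the following choices ensures $\mathbb E\langle\widehat U,U\rangle\le k/8$.

1. Take $\omega=\frac12$ and $\theta=\frac18\min\{1,\sqrt{d/n}\}$, and apply Lemma 8.
2. Take $\theta=\frac18$ and $\omega=\frac18\min\{1,\frac{d\sqrt k}{\sigma n}\}$, and apply Lemma 8.
3. If $\rho>0$, take $\theta=\frac18$ and $\omega=\rho/1000$. Independently of $U$, it is likely that at most $\rho n$ samples are heavy. The adversary then replaces them by zero, which makes the output independent of $U$.

Thus $\alpha>\omega^{1-1/r}\theta/200$ for all three choices, which proves the theorem. ∎

## 6 Correlation PCA Guarantees

In this section, $k=1$ and the data are uncorrupted. An $\alpha$-ePCA is a $(\gamma,\alpha/\gamma)$-cPCA, so Theorem 1 gives a $(\gamma,\Delta)$-cPCA once $\beta\le c\gamma\Delta$. We weaken this requirement to $\beta\le c\gamma\sqrt\Delta$. To do so, we use Theorem 1 as a warm start for a clipped, full-batch noisy power method, in the style of [HP14, GKTY26]. From a warm start, the clipping bias is harmless.

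We keep the notation (3) and (9), with the parameter $\rho$ set to $d\log(2d)/n$, and we normalize $\lambda_1=1$ in the analysis. Let $\bar\beta=\beta+K_2\sqrt{d\log(2d)/n}$. For a unit vector $w$, define

$$\Sigma_w=\frac1n\sum_{i\in[n]}A_i\,\mathbb 1\{\operatorname{Tr}A_i\le dT,\ w^\top A_iw\le T\}.$$

**Lemma 9.** *For each fixed $T\in[\tau,9\tau]$, we have $\mathbb E\sup_w\|\Sigma_w-\Sigma\|=O(\bar\beta)$.*

*Proof.* Let $\bar A_i=A_i\mathbb 1\{\operatorname{Tr}A_i\le dT\}$, and let $\bar\Sigma$ be their average. Since $\Gamma\preceq I$, we have $\Pr[\operatorname{Tr}A>dT]\le p$. Hölder's inequality gives $\|\mathbb E\bar A_i-\Sigma\|\le K_rp^{1-1/r}$. Also $\|\bar A_i\|\le dT$, and $\mathbb E\bar A_i^2\preceq\mathbb E[(\operatorname{Tr}A)A]\preceq K_2^2d\,I$.

For independent random signs $\epsilon_i$, the matrix Bernstein inequality [Tro15, Theorem 6.1.1] gives

$$\mathbb E\Big\|\frac1n\sum_i\epsilon_i\bar A_i\Big\|\le K_2\sqrt{\frac{2d\log(2d)}n}+\frac{dT\log(2d)}{3n}=O(\bar\beta).$$

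Symmetrization gives $\mathbb E\|\bar\Sigma-\Sigma\|=O(\bar\beta)$. Now let

$$Z=\sup_{\|u\|=1}\frac1n\sum_i(u^\top\bar A_iu-T/2)_+.$$

Symmetrization and the contraction principle [LT91, Theorem 4.12] give $\mathbb EZ\le K_r^r(T/2)^{1-r}+O(\bar\beta)=O(\bar\beta)$.

For any $w$, at most $2nZ/T$ indices satisfy $w^\top\bar A_iw>T$. Hence, for every unit $u$,

$$0\le u^\top(\bar\Sigma-\Sigma_w)u\le Z+\frac{2Z}T\cdot\frac T2=2Z.\qquad∎$$

**Theorem 3.** *Let $\gamma,\Delta\in(0,1)$, $\varepsilon\in(0,1]$ and $\delta\in(0,\frac12]$. There is a polynomial-time $(\varepsilon,\delta)$-DP algorithm that, under Model 1 with $k=1$ and no corruption, returns a $(\gamma,\Delta)$-cPCA with probability at least $0.9$, provided*

$$n\ge\frac{CK_2^2\,d\log(2d)}{\gamma^2\Delta}+d\Big(\log(2d)+\frac{\log(2/\delta)}\varepsilon\Big)\Big(\frac{CK_r}{\gamma\sqrt\Delta}\Big)^{r/(r-1)}.$$

*Proof.* It suffices to give a $(2\varepsilon,2\delta)$-DP algorithm. The sample bound ensures $\bar\beta\le c_1\gamma\sqrt\Delta$, where the constant $c_1$ can be made as small as we like.

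Run the algorithm of Theorem 1 to obtain $T$ and a unit vector $w_0$. Let $N=\lceil\frac2\gamma\log\frac1\Delta\rceil$. For $0\le j<N$, let $w_{j+1}$ be the normalization of $\Sigma_{w_j}w_j+\xi_j$, where

$$\xi_j\sim\mathcal N\Big(0,\frac{s_j^2}dI\Big),\qquad s_j^2=\frac{10}\gamma\Big(\frac{dT}{\sigma n}\Big)^2e^{\gamma(N-j)/4}.$$

Return $w_N$.

**Privacy.** A retained record has $\|A_iw\|^2\le\operatorname{Tr}(A_i)\,w^\top A_iw\le dT^2$. Step $j$ is thus a Gaussian mechanism with $D_a\le2a(dT)^2/(ns_j)^2$. These bounds sum to at most $a\sigma^2$, and we compose with the release of $(T,w_0)$.

**Utility.** At most four values $3\cdot2^j$ lie in $[\tau,9\tau]$. By Theorem 1 and Lemma 9, with probability at least $0.94$, the threshold $T$ is one of them, $w_0$ is an $O(\bar\beta)$-ePCA, and

$$b:=\sup_w\|\Sigma_w-\Sigma\|=O(c_1\gamma\sqrt\Delta).$$

Condition on this event. Then $s_j^2=O(c_1^2\gamma\Delta)e^{\gamma(N-j)/4}$, so $Nb+\sum_js_j^2=O(c_1)$.

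Let $P_{\rm hi}$ project onto eigenvalues at least $1-\gamma/2$, and $P_{\rm lo}$ onto eigenvalues below $1-\gamma$. Define

$$x_j=\frac{\|(I-P_{\rm hi})w_j\|^2}{\|P_{\rm hi}w_j\|^2},\qquad y_j=\frac{\|P_{\rm lo}w_j\|^2}{\|P_{\rm hi}w_j\|^2}\le x_j.$$

The warm start gives $x_0=O(c_1)$. Suppose $x_j\le1$, and let $a_j=\|P_{\rm hi}\Sigma w_j\|\ge\frac13$. Then

$$\|(I-P_{\rm hi})\Sigma w_j\|\le a_j\sqrt{x_j},\qquad\|P_{\rm lo}\Sigma w_j\|\le(1-\gamma/2)\,a_j\sqrt{y_j}.$$

Let $u=P_{\rm hi}\Sigma_{w_j}w_j$ and $z_j=\langle\xi_j,u\rangle/\|u\|^2$. The variable $z_j$ is a centered Gaussian of variance $O(s_j^2)$, independent of $(I-P_{\rm hi})\xi_j$. On the event $\mathcal E_j=\{|z_j|\le\frac12\}$, we have $\|u+P_{\rm hi}\xi_j\|\ge(a_j-b)(1+z_j)$. By symmetry, $\mathbb E[(1+z_j)^{-2}\mathbb 1_{\mathcal E_j}]\le1+O(s_j^2)$. Conditionally on the past, we therefore obtain

$$\mathbb E[x_{j+1}\mathbb 1_{\mathcal E_j}]\le x_j+O(b+s_j^2),$$

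$$\mathbb E[y_{j+1}\mathbb 1_{\mathcal E_j}]\le\big((1-\tfrac\gamma2)\sqrt{y_j}+O(b)\big)^2+O(s_j^2)\le(1-\tfrac\gamma2)y_j+O(b^2/\gamma+s_j^2).$$

Stop the process when some $\mathcal E_j$ fails or some $x_j$ exceeds $1$. Chebyshev's inequality for the $z_j$, and Markov's inequality for the stopped first recursion, show that this has probability $O(c_1)$. By the second recursion,

$$\mathbb E[y_N\mathbb 1\{\text{not stopped}\}]\le e^{-\gamma N/2}x_0+O\Big(\frac{b^2}{\gamma^2}+\sum_js_j^2e^{-\gamma(N-j)/2}\Big)=O(c_1\Delta).$$

Since $\|P_{\rm lo}w_N\|^2\le y_N$, Markov's inequality completes the proof. ∎

The construction of Section 5 also gives a matching lower bound.

**Corollary 1.** *Let $k=1$ and $\gamma,\Delta\le c$. Suppose an algorithm is private at level $\sigma$, and returns a $(\gamma,\Delta)$-cPCA with probability at least $0.9$ on all uncorrupted instances of Model 1 with $K_2=60$ and $K_r=30r$. Then*

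$$\gamma\sqrt\Delta\ge c\min\left\{1,\ \sqrt{\frac dn}+\Big(\frac d{\sigma n}\Big)^{1-1/r}\right\}.$$

*Proof.* Suppose not. Then one of the first two parameter choices in Theorem 2, with $\theta$ decreased if necessary, has $b:=\omega t\theta=1000\gamma\sqrt\Delta$. Let $g=10\gamma$, so that $b\le g/100$. Change the light covariance to $I+\frac g{1-\omega}e_1e_1^\top$. For valid $U$, the bound (12) becomes $14s$, so Model 1 still holds.

Let $a=1-\omega+\omega t\in[1,2]$. The matrix $\Sigma-aI$ is supported on the span of $e_1$ and $(0,U)$, where it equals

$$\begin{pmatrix}g&b\|U\|\\b\|U\|&b\theta\|U\|^2\end{pmatrix}.$$

Thus $a+g\le\lambda_1\le4$ and $\lambda_2\le a+0.08g<(1-\gamma)\lambda_1$. The top eigenvector is $(\cos\phi,\ \sin\phi\cdot U/\|U\|)$, with $\cos\phi\ge0.9$ and $\sin\phi\ge b\|U\|/(2g)$.

Sign the output so that its first coordinate is nonnegative, and let $\widehat U$ be the normalization of its remaining coordinates. A successful output is within $\sqrt{2\Delta}$ of the top eigenvector. In that case,

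$$\langle\widehat U,U\rangle\ge\|U\|\Big(1-\frac{2\sqrt{2\Delta}}{\sin\phi}\Big)\ge\|U\|-0.06.$$

Averaging as in Theorem 2 gives $\mathbb E\langle\widehat U,U\rangle\ge0.8/\sqrt3-0.07>\frac18$, which contradicts Lemma 8. ∎
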